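# ON THE BOREL CLASS OF SELECTIONS OF CONE-MAXIMAL POINTS IN COMPLETE METRIC LINEAR SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Sterna-Karwat obtained cone-maximal points of compact sets by a transfinite induction. We show that, for every convex cone in a complete metric linear space, the length of this induction is a lower bound on the Borel class of any rule which picks such points. For $2\le\xi<\omega_1$, a $\Sigma^0_\xi$-measurable rule exists if and only if the induction stops before stage $\xi$ or has reached the zero subspace at stage $\xi$. The lower bound already holds for an affine objective which depends affinely on one real parameter, over a fixed compact convex set. Completeness cannot be omitted.

## 1. Introduction

This paper determines how regularly a cone-maximal point can be made to depend on the compact set from which it is taken. Unless stated otherwise, $Y$ is a real metrizable topological linear space. Its topology is given by an F-norm $\|\cdot\|$, so that $\|x+y\|\le\|x\|+\|y\|$ and $\|\lambda y\|\le\|y\|$ for $|\lambda|\le1$. If $Y$ is complete, it is called an F-space. We assume neither local convexity nor separability.

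We fix a convex cone $C\subseteq Y$ containing $0$, which need not be a Borel set, and put
$$\operatorname{lin}C=C\cap(-C),\qquad C^{>}=C\setminus(-C).$$
Note that $C^{>}+C\subseteq C^{>}$. The cone is pointed if $\operatorname{lin}C=\{0\}$. A point $e\in B$ is called maximal in $B$ if $B\cap(e+C^{>})=\emptyset$, and $E_C(B)$ is the set of such points. This is the maximality up to indifference of [16].

Let $\mathcal K(Y)$ be the space of nonempty compact subsets of $Y$ with the Hausdorff metric. A *maximal selection* is a map $s:\mathcal K(Y)\to Y$ with $s(B)\in E_C(B)$ for all $B$. The Borel classes $\Sigma^0_\xi,\Pi^0_\xi,\Delta^0_\xi$ are numbered as in [10], so $\Sigma^0_1$ means open and $\Sigma^0_2$ means $F_\sigma$. A map is $\Sigma^0_\xi$-measurable if preimages of open sets are $\Sigma^0_\xi$.

Yu [18] and Corley [4] found maximal points in compact sets when $\bar C$ is pointed, Hartley [7] when $Y=\mathbf R^n$, and Borwein [2] when $C$ is closed. Sterna-Karwat [16] covered these cases by the condition

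(∗) a closed subspace $L$ with $\overline{C\cap L}$ linear always has $C\cap L$ linear,

and showed that in metrizable spaces (∗) is also necessary. For later work on cones and existence, see [5,13,15,17]. Her proof descends through the closed subspaces and cones
$$L_0=Y,\qquad C_\alpha=C\cap L_\alpha,\qquad L_{\alpha+1}=\operatorname{lin}\overline{C_\alpha},\qquad L_\lambda=\bigcap_{\alpha<\lambda}L_\alpha\quad(\lambda\text{ a limit}),$$
solving a new maximization problem at each stage, until $C_\alpha$ is linear. We write $\rho(C)$ for the first such $\alpha$, with $\rho(C)=\infty$ if there is none. Since the hypothesis cannot be improved in metrizable spaces, we turn to the procedure:

*Can maximal points be chosen, at least for some cones, in a way essentially simpler than an induction of length $\rho(C)$?*

In F-spaces, with simplicity measured by Borel class, the answer is negative for every cone. For $2\le\xi<\omega_1$, a $\Sigma^0_\xi$-measurable maximal selection exists if and only if $\rho(C)<\xi$ or $L_\xi=\{0\}$ (Theorem 2.3). Nothing is gained by restricting attention to families
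$$K_t=\{y+ty':(y,y')\in K\},\qquad 0\le t\le1,\tag{1}$$
where $K\subseteq Y\times Y$ is compact and convex. These are the outcome sets of one-parameter linear problems. The value $\xi=1$ must be excluded: if $\dim Y\ge2$, rotating a pair $\{y,-y\}$ through half a turn shows that no selection on $\mathcal K(Y)$ is continuous.

The phenomenon can already be seen in $\mathbf R^3$. Let $\theta(u)=1/q$ if $u=p/q$ in lowest terms, and $\theta(u)=0$ for irrational $u$. Maximize $(2tx_1-x_2,x_3,x_4)$ lexicographically over the convex hull of the compact set
$$\{(u,u^2,0,1):0\le u\le1\}\cup\{(u,u^2,a,0):0\le u\le1,\ 0\le a\le\theta(u)\}.$$
The first criterion forces $u=t$. The third coordinate of the maximum is then $0$ for rational $t$ and $1$ for irrational $t$, a function which is not of the first Baire class. In general, however, the lower bound cannot be reduced to lexicographic sections of $C$. A cone with large $\rho(C)$ may have only closed polyhedral finite-dimensional sections (Example 2.2).

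Measurable selections of scalar extrema were studied by Brown and Purves [3]. Jayne and Rogers [9] obtained selections of the first Borel class for upper semicontinuous maps with complete values between metric spaces. Their theorem does not apply directly to $E_C$, which need not be upper semicontinuous. Holický and Keleti [8] studied the Borel classes of sets of extreme and exposed points, which is a different question. We know of no earlier determination of the class of maximal selections for general cones.

Our upper bound combines the induction of [16] with the successive approximations of Kuratowski and Ryll-Nardzewski [12] and the $\sigma$-discrete families of Hansell [6]. The lower bound uses the familiar coding of Borel sets by well-founded trees, and the recursion which gives the unique stable set of a well-founded relation [14]. The new step is to impose this recursion by linear constraints, using small improvements which an arbitrary cone of sufficient length can supply.

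## 2. Results

Our starting point is [16, Theorem 2.2]. The case of a closed cone goes back to [2].

THEOREM 2.1. *In a Hausdorff topological linear space, a convex cone satisfying* (∗), *in particular a closed convex cone, has a maximal point in each nonempty compact set.*

For a countable ordinal $\xi\ge2$ we consider the following refinement of (∗):

$(*_\xi)$  either $\rho(C)<\xi$ or $L_\xi=\{0\}$.

REMARK 2.1. Condition (∗) holds if and only if $\rho(C)<\infty$. In that case $L_{\alpha+1}\subsetneq L_\alpha$ for $\alpha<\rho(C)$, and $\rho(C)$ is countable if $Y$ is separable.

PROOF. Assume (∗). If $C_\alpha$ is not linear, neither is its closure, so $L_{\alpha+1}\ne L_\alpha$. A strictly decreasing transfinite sequence of closed sets terminates, and in a separable metric space it does so at a countable stage.

Conversely, let $\rho=\rho(C)<\infty$ and let $\overline{C\cap L}$ be linear. If $C\cap L\subseteq L_\alpha$, then $\overline{C\cap L}\subseteq\operatorname{lin}\overline{C_\alpha}=L_{\alpha+1}$. Induction gives $C\cap L\subseteq C_\rho\subseteq-C$, so $C\cap L$ is linear. ■

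EXAMPLE 2.1. For an ordinal $\alpha$, let $C\subseteq\ell_2(\alpha)$ consist of $0$ and the vectors whose first nonzero coordinate is positive. By induction, $L_\beta$ consists of the vectors vanishing below $\beta$, and $\overline{C_\beta}=\{y\in L_\beta:y_\beta\ge0\}$ for $\beta<\alpha$. Thus $\rho(C)=\alpha$, and $(*_\xi)$ means $\xi\ge\alpha$. The cone $C\times\mathbf R$ has the same length, but for it $(*_\xi)$ means $\xi>\alpha$. ■

EXAMPLE 2.2. Let $\alpha<\omega_1$. Take a countable tree whose nodes $i$ have ordinal ranks $r(i)$. The root has rank $\alpha$, and a node of rank $\beta$ has infinitely many children of each rank below $\beta$, and no others. Let $(a_i)$ be a complete orthogonal system of nonzero vectors in a Hilbert space, with $\sum\|a_i\|<\infty$. Put $d_i=a_i$ at the root and $d_i=a_i-a_p$ if $i$ has parent $p$. Let $C$ consist of the finite nonnegative combinations of the $d_i$.

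If $y=\sum\lambda_id_i$ is a finite sum and $m$ has least rank among the nodes with nonzero coefficient, then $\langle y,a_m\rangle=\lambda_m\|a_m\|^2$. Hence the $d_i$ are linearly independent, and every finite-dimensional subspace meets $C$ in a closed pointed polyhedral cone.

We claim that $L_\beta$ is the closed span of $\{a_i:r(i)\ge\beta\}$. This is clear at $0$ and passes to limits. If it holds at $\beta$, the preceding observation shows that $C_\beta$ is generated by the $d_i$ with $r(i)\ge\beta$. For $r(i)=\beta$, the functional $\langle\cdot,a_i\rangle$ is nonnegative on $C_\beta$ and so vanishes on $L_{\beta+1}$. For $r(i)>\beta$ we have $a_i\in C_\beta$, and $-a_i$ is the limit of the vectors $d_m$ as $m$ runs through the children of $i$ of rank $\beta$. This proves the claim, and therefore $\rho(C)=\alpha+1$. ■

We prepare for the sufficiency of $(*_\xi)$ with two lemmas. Let $T$ be a metrizable space and $1\le\xi<\omega_1$. Call a collection of subsets of $T$ *$\xi$-admissible* if there is a $\sigma$-discrete family $\mathcal N$ of $\Sigma^0_\xi$ sets such that each set in the collection is a union of members of $\mathcal N$. We shall put other topologies on $T$, but discreteness and Borel classes always refer to the original one. We abbreviate upper semicontinuous to u.s.c.

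LEMMA 2.1. (i) *Every member of a $\xi$-admissible collection is $\Sigma^0_\xi$.*

(ii) *The original topology is $1$-admissible. The topology generated by countably many $\xi$-admissible collections is $\xi$-admissible.*

(iii) *If $\xi\ge2$, every $\xi$-admissible cover of $T$ is refined by a $\xi$-admissible partition.*

(iv) *If $F:T\to\mathcal K(Y)$ is u.s.c. for a $\xi$-admissible topology, then it is continuous for some $(\xi+1)$-admissible topology.*

PROOF. Each of the classes $\Sigma^0_\xi$ and $\Pi^0_\xi$ is closed under discrete unions [11, §30.X], which gives (i). For (ii), a metrizable space has a $\sigma$-discrete base, and the finite intersections of members of countably many discrete families form a $\sigma$-discrete family.

For (iii), take a family $\mathcal N$ as in the definition and discard the members which lie in no set of the cover. Replace each remaining member by countably many $\Delta^0_\xi$ sets with the same union. Write the resulting family as $\bigcup_m\mathcal N_m$ with each $\mathcal N_m$ discrete. Removing the $\Delta^0_\xi$ set $\bigcup_{k<m}\bigcup\mathcal N_k$ from each member of $\mathcal N_m$ gives the partition.

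For (iv), let $\tau$ be the given topology, with associated family $\mathcal N$. Fix $n$ and a locally finite closed cover $\mathcal A$ of $Y$ by sets of diameter at most $1/n$. Let $\mathcal A(t)$ be the finite family of members meeting $F(t)$. The union of the other members is closed, so $\mathcal A(t')\subseteq\mathcal A(t)$ for all $t'$ in a $\tau$-neighbourhood of $t$. Hence $T$ is covered by those $N\in\mathcal N$ on which $\mathcal A(\cdot)$ takes finitely many values.

Split each such $N$ into the level sets of $\mathcal A(\cdot)$. Each piece is a finite Boolean combination of $N$ and $\tau$-open sets $\{t:F(t)\cap A=\emptyset\}$, so it is $\Sigma^0_{\xi+1}$. The pieces form a $\sigma$-discrete cover, and on each of them the values of $F$ are within Hausdorff distance $1/n$ of one another. The topology generated by these covers, for all $n$, has the required property. ■

LEMMA 2.2. *Let $Q$ be a closed pointed convex cone in a metrizable topological linear space $Z$, and let $\xi\ge2$. Suppose that $F:T\to\mathcal K(Z)$ is continuous for a $\xi$-admissible topology. Then there is a map $e$ with $e(t)\in E_Q(F(t))$ for all $t$, such that $F$ and $e$ are both continuous for some $\xi$-admissible topology.*

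PROOF. For open $U,V\subseteq Z$ put
$$G(U)=\{B\in\mathcal K(Z):E_Q(B)\cap U\ne\emptyset\},$$
$$H(V,U)=\{B\in\mathcal K(Z):B\cap((B\cap\bar V)+Q)\subseteq U\}.$$
The set $H(V,U)$ is open, because its defining condition says that $B\times B$ misses the closed set $\{(x,y):x\in\bar V,\ y\notin U,\ y-x\in Q\}$.

If $b\in E_Q(B)\cap U$, then $B\in H(V,U)$ for every sufficiently small open $V\ni b$. Otherwise there are $x_k\to b$ and $y_k\in B\setminus U$ with $y_k-x_k\in Q$. A cluster point $y$ of $(y_k)$ then satisfies $y\in B$ and $y-b\in Q\setminus\{0\}=Q^{>}$, which is impossible.

Moreover, every $B'\in H(V,U)$ which meets $V$ belongs to $G(U)$. Indeed, for $x\in B'\cap V$, Theorem 2.1 gives a maximal point of $B'\cap(x+Q)$. This point is maximal in $B'$ and lies in $U$. The last two observations show that $G(U)$ is open.

We construct open sets $U_n(t)$, starting with $U_0(t)=Z$, such that the level sets of $U_n(\cdot)$ form a $\xi$-admissible collection and, for $n\ge1$,
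$$\operatorname{diam}U_n(t)\le1/n,\qquad F(t)\in G(U_n(t))\cap H(U_n(t),U_{n-1}(t)).$$
Note that $F(t)\in G(Z)$ by Theorem 2.1. Given $U_{n-1}$, consider the sets
$$\{t:U_{n-1}(t)=U,\ F(t)\in G(V)\cap H(V,U)\},\qquad\operatorname{diam}V\le1/n.$$
They cover $T$ by the first observation, and form a $\xi$-admissible collection by Lemma 2.1(ii). Refine them by a $\xi$-admissible partition. On each piece let $U_n(t)$ be one of the corresponding sets $V$.

The nonempty compact sets $F(t)\cap\overline{U_n(t)}$ decrease to a single point $e(t)$. Any point of $F(t)\cap(e(t)+Q)$ lies in every $U_n(t)$ and therefore equals $e(t)$. So $e(t)$ is maximal. On a level set of $U_n(\cdot)$, the values of $e$ are within $1/n$ of one another. It remains to adjoin all these level sets to the given topology. ■

THEOREM 2.2. *Let $Y$ be a metrizable topological linear space, let $2\le\xi<\omega_1$, and let the convex cone $C$ satisfy $(*_\xi)$. Then there is a $\Sigma^0_\xi$-measurable maximal selection.*

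PROOF. Put $T=\mathcal K(Y)$. For $1\le\alpha\le\xi$ we construct nonempty compact sets $F_\alpha(B)\subseteq B$, decreasing in $\alpha$, with these properties:

(a) $F_\alpha$ is u.s.c. for some $\alpha$-admissible topology on $T$;

(b) if $x\in F_\alpha(B)$, $b\in B$ and $b-x\in C$, then $b\in F_\alpha(B)$ and $b-x\in C_\alpha$;

(c) if $\alpha\ge2$, then $F_\alpha(B)-F_\alpha(B)\subseteq L_\alpha$.

I. *The first stage.* Lemma 2.2 would cost one class too many here, so we use a scalar function instead. Put $g_q(y)=\min\{1,\operatorname{dist}(y,q+\bar C)\}$. Then $g_q(y+c)\le g_q(y)$ for $c\in\bar C$.

For each $n\ge1$, the open balls of radius $1/n$ centred at finite sets $A$ cover $T$. Take a locally finite partition of unity $(\varphi_{n,A})_A$ subordinate to this cover, and define the jointly continuous function
$$u(B,y)=\sum_{n\ge1}2^{-n}\sum_A\frac{\varphi_{n,A}(B)}{\#A}\sum_{q\in A}g_q(y).$$
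If $x,b\in B$ and $b-x\in\bar C$, then $u(B,b)\le u(B,x)$. The inequality is strict if $x-b\notin\bar C$. To see this, put $\eta=g_b(x)>0$, and choose $n>2/\eta$ and $A$ with $\varphi_{n,A}(B)>0$. Some $q\in A$ has $\|q-b\|<\eta/2$, and then $g_q(b)<\eta/2<g_q(x)$.

Let $F_1(B)$ be the set of minimizers of $u(B,\cdot)$ on $B$. What we have just proved gives (b), and the maximum theorem [1] gives (a) for the original topology.

II. *From $\alpha\ge1$ to $\alpha+1$.* Let $\pi:Y\to Z=Y/L_{\alpha+1}$ be the quotient map. Since $L_{\alpha+1}=\operatorname{lin}\overline{C_\alpha}$, the cone $Q=\pi(\overline{C_\alpha})$ is closed and pointed. By Lemma 2.1(iv), the map $B\mapsto\pi(F_\alpha(B))$ is continuous for an $(\alpha+1)$-admissible topology. Lemmas 2.2 and 2.1(ii) give points $e(B)\in E_Q(\pi(F_\alpha(B)))$ and an $(\alpha+1)$-admissible topology for which $e$ is continuous and $F_\alpha$ is u.s.c. Put
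$$F_{\alpha+1}(B)=F_\alpha(B)\cap\pi^{-1}(e(B)).$$
The intersection of a compact-valued u.s.c. map with a map having closed graph is u.s.c. [1], so (a) holds. Property (c) is clear. For $x\in F_{\alpha+1}(B)$ and $b$ as in (b), the previous stage gives $b\in F_\alpha(B)$ and $\pi(b)-e(B)\in Q$. Thus $\pi(b)=e(B)$, which proves (b).

III. *A limit stage $\lambda$.* Put $F_\lambda(B)=\bigcap_{1\le\alpha<\lambda}F_\alpha(B)$. Properties (b) and (c) are inherited. By compactness, an open set contains $F_\lambda(B)$ exactly when it contains some earlier $F_\alpha(B)$. So (a) holds for the topology generated by the countably many earlier topologies.

If $L_\xi=\{0\}$, then $F_\xi(B)$ is a single point by (c), and this point is maximal by (b). It is a $\Sigma^0_\xi$-measurable function of $B$ by (a) and Lemma 2.1(i).

If $\rho(C)<\xi$, put $\beta=\max\{1,\rho(C)\}<\xi$. Then $C_\beta\subseteq-C$, so (b) gives $F_\beta(B)\subseteq E_C(B)$. By Lemma 2.1(iv), $F_\beta$ is continuous for a $\xi$-admissible topology. Lemma 2.2 with $Q=\{0\}$ now provides the selection. ■

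We come to the construction behind the lower bound. Let $D\subseteq[0,1]$ be the Cantor set.

PROPOSITION 2.1. *Let $C$ be a convex cone in an F-space $Y$, and let $\xi$ be a countable ordinal with $2\le\xi\le\rho(C)$. Let $w\in L_\xi$, let $\varepsilon>0$, and let $S_0,S_1$ be disjoint $\Sigma^0_\xi$ subsets of $D$. There is a nonempty compact convex set $K\subseteq Y\times Y$ such that all the sets $K_t$ in* (1) *lie within $\varepsilon$ of the segment $[0,w]$, and*
$$\|e-kw\|\le\varepsilon\quad\text{whenever }k\in\{0,1\},\ t\in S_k,\ e\in E_C(K_t).\tag{2}$$

PROOF. I. *A forest describing $S_0$ and $S_1$.* By a set of rank $0$ we mean a set $\{t\in D:h(t)>0\}$, where $h$ is an affine function with $|h|\ge1$ on $D$. By a set of rank $r\ge1$ we mean a $\Pi^0_r$ subset of $D$.

The complement in $D$ of a set of rank $r\ge1$ is a countable union of sets $P\cap P'$, with $P$ and $P'$ of ranks below $r$. For $r\ge2$ this follows from the definition of $\Sigma^0_r$, with $P'=P$. For $r=1$ it holds because the open intervals with endpoints outside $D$ induce a base of $D$.

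Write $S_k=\bigcup_{j\in J_k}P_j$, where $J_0,J_1$ are disjoint countable index sets and $P_j$ has rank $r(j)$, with $1\le r(j)<\xi$. Repeating the decomposition above produces a countable forest $I$ with set of roots $J_0\cup J_1$. Each node $i$ carries a set $P_i$ of rank $r(i)$.

If $r(i)\ge1$, the children of $i$ have smaller ranks and are grouped into disjoint pairs $\{m,m'\}$ such that
$$D\setminus P_i=\bigcup_{\{m,m'\}}(P_m\cap P_{m'}).\tag{3}$$
In this case put $h_i\equiv1$. If $r(i)=0$, then $i$ has no children, and $h_i$ is the affine function defining $P_i$. In both cases $h_i\ge1$ on $P_i$.

II. *The vectors.* For $r<\xi$ we have
$$L_{r+1}\subseteq\overline{C^{>}\cap L_r}.\tag{4}$$
Indeed, $C_r$ is not linear, so it contains some $c\in C^{>}$. Then $C_r+\delta c\subseteq C^{>}\cap L_r$ for every $\delta>0$, and hence the right side of (4) contains $\overline{C_r}$. This perturbation comes from the proof of [16, Proposition 2.1].

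Choose $\varepsilon_i>0$ with $\sum_{i\in I}\varepsilon_i\le\varepsilon$, and let $M_i=\max_{[0,1]}|h_i|$. Working down from the roots, we choose $a_i\in C^{>}\cap L_{r(i)}$ and $v_i\in Y$ with $\|M_iv_i\|\le\varepsilon_i$.

For a root $j$ we have $\pm w\in L_{r(j)+1}$. By (4) we can take $a_j$ close enough to $-w$ if $j\in J_0$, or to $w$ if $j\in J_1$, and put
$$v_j=a_j+w\quad(j\in J_0),\qquad v_j=a_j-w\quad(j\in J_1).$$
If $i$ has parent $p$, then $-a_p\in L_{r(p)}\subseteq L_{r(i)+1}$. By (4) we can take $d_i\in C^{>}\cap L_{r(i)}$ close enough to $-a_p$, and put
$$v_i=a_i=a_p+d_i.$$

III. *The linear problem.* Let $X$ consist of the points $(z,x)\in[0,1]\times[0,1]^I$ satisfying
$$x_i+x_m+x_{m'}\le2\quad\text{for each node }i\text{ and each of its pairs }\{m,m'\},\tag{5}$$
$$\sum_{j\in J_0}x_j\le1-z,\qquad\sum_{j\in J_1}x_j\le z.\tag{6}$$
This set is nonempty, convex and compact in the product topology. Define
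$$f_t(z,x)=zw+\sum_{i\in I}h_i(t)x_iv_i.$$
The $i$th term has F-norm at most $\varepsilon_i$. Since $Y$ is complete, the series converges uniformly, $f_t$ is continuous and affine on $X$, and
$$\|f_t(z,x)-zw\|\le\varepsilon.\tag{7}$$
Also $f_t=f_0+t(f_1-f_0)$. Let $K$ be the image of $X$ under $(f_0,f_1-f_0)$. Then $K$ is compact and convex, and $K_t=f_t(X)$.

We shall use the following operation. Suppose $r(p)\ge1$ and $0\le\delta\le x_p$. To *lower $p$ by $\delta$* is to replace $x_p$ by $x_p-\delta$, and in addition to replace $z$ by $z+\delta$ if $p\in J_0$, or by $z-\delta$ if $p\in J_1$. This keeps the point in $X$, by (5) and (6). In all three cases it subtracts exactly $\delta a_p$ from $f_t$.

IV. *Maximal points evaluate the forest.* Fix $t\in D$ and $(z,x)\in X$ with $f_t(z,x)\in E_C(K_t)$. We prove by induction on $r(i)$ that
$$x_i=0\ \text{ if }t\notin P_i,\qquad x_i=1\ \text{ if }t\in P_i\text{ and }i\text{ is not a root}.\tag{8}$$

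Let $t\notin P_i$. If $r(i)=0$, then $h_i(t)\le-1$. Replacing $x_i$ by $0$ keeps the point in $X$ and adds $|h_i(t)|x_ia_i$ to $f_t$, so maximality forces $x_i=0$. If $r(i)\ge1$, then (3) and the inductive hypothesis give a pair with $x_m=x_{m'}=1$, and (5) forces $x_i=0$.

Now let $t\in P_i$. By (3) and the inductive hypothesis, every pair of children of $i$ has a zero coordinate. Thus
$$\text{the constraints (5) for the pairs of children of }i\text{ hold for every value }x_i\in[0,1].\tag{9}$$
Suppose that $i$ has a parent $p$ and that $\gamma=1-x_i>0$. Lower $p$ by $\delta=\min\{\gamma,x_p\}$ and replace $x_i$ by $1$.

Apart from those in (9), the only constraint containing $x_i$ is $x_p+x_i+x_{i'}\le2$, where $i'$ is paired with $i$. It still holds, because either its left side is unchanged or the new value of $x_p$ is $0$. The increment of $f_t$ is
$$\gamma h_i(t)a_i-\delta a_p=(\gamma h_i(t)-\delta)a_i+\delta d_i.$$
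The two coefficients on the right are nonnegative and have positive sum. So the increment lies in $C^{>}$, contrary to maximality. This proves (8), and also (9) for every node $i$ with $t\in P_i$, including roots.

V. *The value of $z$.* Suppose $t\in S_0$, and choose $j\in J_0$ with $t\in P_j$. Since $t\notin S_1$, all coordinates indexed by $J_1$ vanish by (8). Replace $x_j$ by $x_j+z$ and $z$ by $0$. By (6) and (9) the new point is in $X$. The increment of $f_t$ is $z(v_j-w)=za_j$, so $z=0$.

If $t\in S_1$, choose $j\in J_1$ with $t\in P_j$. Now the coordinates indexed by $J_0$ vanish. Replacing $x_j$ by $x_j+1-z$ and $z$ by $1$ keeps the point in $X$ and adds $(1-z)a_j$ to $f_t$. So $z=1$. In both cases (7) gives (2). ■

THEOREM 2.3. *Let $C$ be a convex cone in an F-space $Y$, and let $2\le\xi<\omega_1$. The following are equivalent:*

(i) *$C$ satisfies $(*_\xi)$;*

(ii) *there is a $\Sigma^0_\xi$-measurable maximal selection on $\mathcal K(Y)$;*

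(iii) *for every nonempty compact convex $K\subseteq Y\times Y$ there is a $\Sigma^0_\xi$-measurable map $s:[0,1]\to Y$ with $s(t)\in E_C(K_t)$ for all $t$.*

PROOF. Theorem 2.2 shows that (i) implies (ii). Since $t\mapsto K_t$ is continuous, (ii) implies (iii).

In the Cantor set any two disjoint $\Pi^0_\xi$ sets are separated by a $\Delta^0_\xi$ set, while some two disjoint $\Sigma^0_\xi$ sets are not [10, 22.15 and 22.16]. Hence there are disjoint $\Sigma^0_\xi$ sets $S_0,S_1\subseteq D$ such that
$$S_0\text{ and }S_1\text{ cannot be enclosed in disjoint }\Pi^0_\xi\text{ sets}.\tag{10}$$
If (i) fails, then $\xi\le\rho(C)$ and there is $w\in L_\xi\setminus\{0\}$. Apply Proposition 2.1 with $\varepsilon<\|w\|/2$. For a map $s$ as in (iii), the sets $\{t\in D:\|s(t)-kw\|\le\varepsilon\}$, $k=0,1$, would contradict (10). ■

REMARK 2.2. Below $\rho(C)$, the obstruction does not come from having to choose among several maximal points. Let $Y$ be an F-space, let (∗) hold, and let $\xi$ be countable with $1\le\xi<\rho(C)$. Take $w\in C^{>}\cap L_\xi$ and any $\Pi^0_\xi$ set $P\subseteq D$. Repeat the construction with a single root $j$, putting $P_j=P$, $r(j)=\xi$ and $a_j=v_j=w$, and omitting $z$ and (6).

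Now (8) holds at the root too, since for $t\in P$ raising $x_j$ to $1$ adds $(1-x_j)w$. Together with Theorem 2.1, this shows that $K_t$ has exactly one maximal point for each $t\in D$. It is within $\varepsilon$ of $w$ for $t\in P$, and within $\varepsilon$ of $0$ otherwise.

COROLLARY 2.1. *A convex cone $C$ in an F-space has a Borel measurable maximal selection if and only if $\rho(C)<\omega_1$. In a separable F-space this is equivalent to* (∗).

PROOF. Sufficiency follows from Theorem 2.2, and the last assertion from Remark 2.1. Suppose that $\rho(C)\ge\omega_1$ and that $s$ is a Borel maximal selection. The subspaces $L_\xi$, $\xi<\omega_1$, are nonzero. For some $\eta>0$, uncountably many of them contain a vector of F-norm greater than $\eta$. As they decrease, all of them do.

The Borel set $\{B:\|s(B)\|<\eta/2\}$ is $\Delta^0_\xi$ for some countable $\xi\ge2$. Apply Proposition 2.1 with this $\xi$, with $\|w\|>\eta$, $\varepsilon<\eta/2$, and the sets in (10). Then $\{t\in D:\|s(K_t)\|<\eta/2\}$ is a $\Delta^0_\xi$ set containing $S_0$ and missing $S_1$, a contradiction. ■

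For instance, under the lexicographic order of $\ell_2(\omega_1)$ every nonempty compact set has exactly one maximal point, but this point is not a Borel function of the set.

When $(*_\xi)$ fails in a Banach space, $\Sigma^0_\xi$-measurable maps may locate the maximal points hardly better than a constant map does.

COROLLARY 2.2. *Let $Y$ be a Banach space, let $2\le\xi<\omega_1$, and suppose that $C$ fails $(*_\xi)$. For $0<\varepsilon<1/4$ there is a family* (1), *contained in one closed ball of radius $\frac12+\varepsilon$, such that every $\Sigma^0_\xi$-measurable $s:[0,1]\to Y$ satisfies*
$$\operatorname{dist}(s(t),E_C(K_t))>\tfrac12-2\varepsilon$$
*for some $t$, where $\operatorname{dist}(y,\emptyset)=\infty$.*

PROOF. Use Proposition 2.1 with $\|w\|=1$ and the sets in (10), and centre the ball at $w/2$. If the conclusion failed, the sets $\{t\in D:\|s(t)-kw\|\le\frac12-\varepsilon\}$ would contradict (10). ■

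Next we obtain a sharp form of Hartley's theorem for compact sets. For maps from a metrizable space into $\mathbf R^n$ and finite $m\ge1$, being of Baire class at most $m$ is the same as being $\Sigma^0_{m+1}$-measurable [10, §24].

COROLLARY 2.3. *Every convex cone $C$ in $\mathbf R^n$, $n\ge2$, has a maximal selection of Baire class at most $n-1$. For $n\ge3$, no smaller class is possible if and only if, in suitable linear coordinates, $C$ agrees with the lexicographic cone outside the last coordinate axis. In that case class $n-1$ is already needed for a family* (1).

PROOF. Condition (∗) always holds in $\mathbf R^n$ [16, Remark 2.1]. By Remark 2.1 above, the dimension of $L_k$ drops at each stage $k<\rho(C)$. This gives $(*_n)$.

If $(*_{n-1})$ fails, then $\dim L_k=n-k$ for $k\le n-1$. For $k\le n-2$, the cone $\overline{C_k}$ is then a half-space of $L_k$ bounded by $L_{k+1}$, and the convex set $C_k$ contains the corresponding open half-space. Coordinates adapted to these half-spaces give the stated form. Conversely, a cone of that form has $\rho(C)\ge n-1$, and $L_{n-1}$ is the last coordinate axis. Now apply Theorem 2.3. ■

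The necessity of (∗) proved in [16] does not require completeness. The necessity of $(*_\xi)$ does.

EXAMPLE 2.3. Let $\omega+1<\alpha<\omega_1$, and let $Y$ be the normed space of finitely supported vectors in $\ell_2(\alpha)$, with the lexicographic cone. As in Example 2.1, $\rho(C)=\alpha$ and $(*_{\omega+1})$ fails. Each $B\in\mathcal K(Y)$ has a unique maximal point $s(B)$, its greatest element. We show that $s$ is nevertheless $\Sigma^0_{\omega+1}$-measurable.

For a finite set $A\subseteq\alpha$ with at least two elements, let $T_A$ be the closed set of those $B$ which meet $\mathbf R^A$. For $B\in T_A$, let $s_A(B)$ be the greatest element of $B\cap\mathbf R^A$. The map $B\mapsto B\cap\mathbf R^A$ is u.s.c. on $T_A$. By Lemma 2.1 and Corollary 2.3, $s_A$ is therefore $\Sigma^0_m$-measurable for some finite $m$. Hence
$$G_A=\{B\in T_A:s_{A'}(B)=s_A(B)\text{ for every finite }A'\supseteq A\}$$
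is $\Pi^0_\omega$. The countably many sets $G_A$ cover $\mathcal K(Y)$, and $s=s_A$ on $G_A$. For open $U$, the set $s^{-1}(U)=\bigcup_A(G_A\cap s_A^{-1}(U))$ is thus $\Sigma^0_{\omega+1}$. ■
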